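# An Elias–Butman Bound for Nonlinear Codes: The Wideband Reliability Function of Noisy-Feedback AWGN Channels under a Total Energy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**—For linear coding over additive white Gaussian noise (AWGN) channels with active noisy feedback, the Elias–Butman bound limits the received SNR to $S=\mathrm{SNR}_{\rm fw}+\mathrm{SNR}_{\rm fb}$, the sum of the normalized expected energies of the two links. We prove a counterpart for all nonlinear interactive codes and all blocklengths. Every code with $M$ messages, $16(S+2)^2\le M\le e^{S/2}$, satisfies
$$\ln(1/P_e)\le S-\sqrt{2S\ln M}+O\big(\sqrt{S\ln S}\big).$$
In the wideband regime with a joint budget for the two links, this bound is exponentially tight. It therefore gives the exact reliability function at every positive rate below capacity. The result extends to arbitrary networks of independent reciprocal Gaussian links. For separate wideband budgets, deterministic codes attain at least $82.8\%$ of the bound at every positive rate below the forward capacity. With one shared coin toss, the error probability comes within a factor $Me^{o(S)}$ of it. The exact exponent for separate budgets remains open in general. We determine it at the Shannon limit, when the feedback energy is at least $(3+\sqrt5)/2$ times the forward energy, for deterministic codes whose typical waveforms are fixed by the message.

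**Index Terms**—Gaussian channels, active noisy feedback, reliability function, interactive codes.

## I. Introduction

Under an expected energy constraint, noiseless feedback makes the error probability of a Gaussian channel decay faster than any exponential [1]. When the feedback link is noisy, the receiver must spend energy to be heard, and the decay is at best exponential [2]. The basic design question is then how much reliability the two energy budgets can buy.

For linear codes, Elias [3] and Butman [4] proved that the received SNR is at most $\mathrm{SNR}_{\rm fw}+\mathrm{SNR}_{\rm fb}$. Nam, Jang, Tripathi and Love [5] recently showed that active linear feedback comes within an additive constant of this value. Thus linear interaction never does better than handing the feedback energy to the transmitter. Their arguments use linearity throughout, and do not constrain retransmission protocols, modulo schemes or learned codes. This leads to our question:

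> *Does the sum $\mathrm{SNR}_{\rm fw}+\mathrm{SNR}_{\rm fb}$ limit **every** interactive code, and what is the **sharp** limit at **positive rates**?*

We prove that it does. The limit is the exponent of a one-way code that receives all the energy and may declare an erasure with vanishing probability. Under a joint wideband budget, one repeat request attains this exponent, and no amount of further interaction improves it.

***Related Work.*** The closest converse is due to Kim, Lapidoth and Weissman [2]. For one bit and expected per-symbol SNRs $P$ and $Q$, they placed the exponent between $2P+2Q$ and $(\sqrt{P+1}+\sqrt P)^2+(\sqrt{Q+1}+\sqrt Q)^2$. They also bounded the exponent at positive rates under an almost-sure feedback constraint. Palacio-Baus and Devroye [6] gave achievable exponents for a fixed number of messages. At positive rates, achievable exponents were obtained by concatenation [7] and by modulo feedback [8]. Zero-rate results for passive feedback appear in [9], [10], and a recent nonlinear active design appears in [11].

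The exponent that we prove optimal is the wideband decision-feedback exponent of Forney [12]; see also Viterbi [13]. Our codes combine such an erasure test with rare high-energy retransmissions [14] and the echo of a tentative decision [2].

The main novelty is the converse. It uses two known ideas: the cut-and-paste property of protocols [15], and the symmetry between a hidden variable and a sample from its posterior [16]. We apply them to an auxiliary channel in which both links are attenuated while the terminals continue to see their true outputs.

| Result | Codes | Metric | Tightness |
|---|---|---|---|
| Elias–Butman [3]–[5] | linear | received SNR | additive constant |
| Kim *et al.* [2], expected powers | all | exponent, one bit | upper and lower bounds |
| This paper, joint wideband budget | all | exponent, rates in $(0,C)$ | exact |
| This paper, separate wideband budgets | all | exponent, rates in $(0,C)$ | factor $1.21$ |

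***Contributions.***

1. We prove a nonasymptotic converse for all interactive codes with $16(S+2)^2\le M\le e^{S/2}$ (Theorem 1).
2. We determine the wideband reliability function under a joint budget (Theorem 2). We deduce the exact exponents for reciprocal networks and for the outage probability of a Gaussian symbol (Corollaries 1 and 2).
3. For separate wideband budgets, we determine the reliability function within a factor $(1+\sqrt2)/2$. With a shared coin toss, we also determine it within an additive term equal to the rate (Theorem 3).
4. At the Shannon limit with strong feedback, we find the exact exponent of fixed-waveform codes (Theorem 4).

***Organization.*** Section II gives the model. Section III presents the converse and Section IV its achievability. Section V evaluates the bounds, and Section VI concludes. Detailed proofs are in the appendices.

***Notations.*** Logarithms are natural, and $u_+=\max(u,0)$. We write $\phi$ for the standard Gaussian density in any dimension, $\|\cdot\|$ for the Euclidean norm and $D(\cdot\|\cdot)$ for relative entropy.

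## II. System Model

We use the channel of [5], with each link scaled to unit noise variance:
$$y_t=x_t+n_t,\qquad \tilde y_t=v_t+z_t,\qquad t=1,\dots,T.$$
The noises are independent $\mathcal N(0,1)$ variables. The message $m$ is uniform on $\{1,\dots,M\}$ and independent of them. A code consists of arbitrary measurable maps
$$x_t=f_t(m,\tilde y^{t-1},\omega),\qquad v_t=g_t(y^t,\omega),\qquad \hat m=\hat m(\mathbf y,\omega).$$
The randomness $\omega$ is independent of the message and the noises, and is known to both terminals. This includes private randomization as a special case. The error probability is $P_e=\Pr[\hat m\ne m]$.

*Separate budgets* are the constraints
$$\mathbb E\|\mathbf x\|^2\le\mathrm{SNR}_{\rm fw},\qquad \mathbb E\|\mathbf v\|^2\le\mathrm{SNR}_{\rm fb}.$$
In physical units, $\mathrm{SNR}_{\rm fw}=TP_{\rm fw}/\sigma_n^2$ and $\mathrm{SNR}_{\rm fb}=TP_{\rm fb}/\sigma_z^2$. A *joint budget* is the constraint
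$$\mathbb E\|\mathbf x\|^2+\mathbb E\|\mathbf v\|^2\le S.\tag{1}$$

For asymptotic statements, let $n\to\infty$ with
$$M=\lceil e^{nr}\rceil,\qquad \mathrm{SNR}_{\rm fw}=na,\qquad \mathrm{SNR}_{\rm fb}=nb,\qquad S=ns.$$
The *wideband regime* is any sequence of blocklengths with $T_n/n\to\infty$. Its capacity is $a/2$ for separate budgets and $s/2$ for a joint budget. We write $P_e^\star$ for the infimum of $P_e$ over admissible codes.

Two functions of an energy $u\ge0$ will recur:
$$F_r(u)=u-\sqrt{2ru},\qquad G_r(u)=\frac u2+\frac12\big(\sqrt u-\sqrt{2r}\big)_+^2 .$$
For $u\ge2r$ we have $G_r(u)=F_r(u)+r$.

## III. A Converse Bound for All Interactive Codes

An expected energy constraint allows a terminal to react to any unusual observation with enormous energy. A converse must therefore produce errors in which neither terminal sees anything unusual. We do so by giving the transmitter its view from one ordinary run of the code, and the receiver its view from another.

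### A. The Attenuated Transcript

Fix a deterministic code. List the $2T$ transmissions in chronological order. Let $\mathbf s$ be the vector of inputs, $\boldsymbol\xi$ the vector of noises, and $\mathbf o=\mathbf s+\boldsymbol\xi$ the vector of outputs. For $\eta\in[0,1]$, define
$$\mathbf w=\eta\,\mathbf s+\boldsymbol\xi .$$

The input $s_i$ is a function of $(m,o^{i-1})$, and $o_i=w_i+(1-\eta)s_i$. By induction, $s_i$ is a function of $(m,w^{i-1})$. Hence every pair $(m,\mathbf w)$ determines a complete run of the code, and the joint density of this pair is
$$p(m,\mathbf w)=M^{-1}\phi\big(\mathbf w-\eta\,\mathbf s(m,\mathbf w)\big).\tag{2}$$

### B. Splicing Two Runs

Take two runs $(m,\mathbf w)$ and $(m',\mathbf w)$ with the same $\mathbf w$, and mark the second with primes. Their *splice* is the output sequence
$$\Gamma_{m,m'}(\mathbf w)=(\mathbf y',\tilde{\mathbf y}).$$
Let $P(\mathbf o\mid m)$ be the true density of the outputs given the message.

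> **Lemma 1 (Splicing identity).** Each $\Gamma_{m,m'}$ is a bijection of $\mathbb R^{2T}$ that preserves Lebesgue measure. Moreover,
> $$P\big(\Gamma_{m,m'}(\mathbf w)\mid m\big)\,P\big(\Gamma_{m',m}(\mathbf w)\mid m'\big)=M^2\,p(m,\mathbf w)\,p(m',\mathbf w)\,e^{-(1-\eta)\|\mathbf s-\mathbf s'\|^2}.$$

*Proof.* Coordinate $i$ of the splice is $w_i$ plus a function of $w^{i-1}$. Such a map can be inverted coordinate by coordinate, and it preserves measure by Fubini's theorem.

The true density is
$$P(\mathbf y,\tilde{\mathbf y}\mid m)=\phi\big(\mathbf y-\mathbf f(m,\tilde{\mathbf y})\big)\,\phi\big(\tilde{\mathbf y}-\mathbf g(\mathbf y)\big).\tag{3}$$
The two factors in the lemma are therefore $\phi(\mathbf y'-\mathbf x)\phi(\tilde{\mathbf y}-\mathbf v')$ and $\phi(\mathbf y-\mathbf x')\phi(\tilde{\mathbf y}'-\mathbf v)$. Their product is $\phi(\mathbf o'-\mathbf s)\phi(\mathbf o-\mathbf s')$.

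Put $\mathbf d=\mathbf s-\mathbf s'$. The runs share $\mathbf w$, so $\boldsymbol\xi'-\boldsymbol\xi=\eta\mathbf d$. Hence
$$\|\mathbf o'-\mathbf s\|^2+\|\mathbf o-\mathbf s'\|^2=\|\boldsymbol\xi'-\mathbf d\|^2+\|\boldsymbol\xi+\mathbf d\|^2=\|\boldsymbol\xi\|^2+\|\boldsymbol\xi'\|^2+2(1-\eta)\|\mathbf d\|^2 .$$
Comparison with (2) completes the proof. ∎

### C. The Converse

A larger $\eta$ makes splices more likely. However, a splice is an error only if $m\ne m'$, so $\mathbf w$ must leave the message uncertain. The transcript $\mathbf w$ carries at most $\eta^2S/2$ nats about $m$, which allows $\eta$ to be nearly $\sqrt{2\ln M/S}$.

> **Theorem 1 (Elias–Butman bound for nonlinear codes).** Let $L=S+2$ and suppose $16L^2\le M\le e^{S/2}$. For every blocklength $T$, every code satisfying (1) obeys
> $$\ln\frac1{P_e}\le S-\sqrt{2S\ln M}+2\sqrt{L\ln(4L)}+2\ln(2L)+3 .$$
> In particular, this holds for separate budgets with $S=\mathrm{SNR}_{\rm fw}+\mathrm{SNR}_{\rm fb}$.

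*Proof.* We restrict to correctly decoded runs of energy at most $L$, and draw two messages independently from the posterior given $\mathbf w$. They are rarely equal, and their inputs have mean squared distance at most $2L$. Lemma 1 and Jensen's inequality then bound the probability of their splices from below. The details are in Appendix A. ∎

Theorem 1 needs no bandwidth assumption. With fixed per-symbol SNRs $P,Q$ and rate $0<R<(P+Q)/2$ per channel use, it bounds the error exponent by $P+Q-\sqrt{2R(P+Q)}$.

## IV. Achievability and the Reliability Function

### A. A Code with One Feedback Phase

The transmitter sends a codeword. The receiver either echoes a tentative decision or raises a flag. If the transmitter reads the flag or rejects the echo, it retransmits at high energy.

> **Proposition 1.** Let $r>0$, $a>2r$, $b\ge0$ and $\gamma>0$. There is a constant $K$ such that, for all large $n$ and all $T\ge Kn$, some deterministic code with $\lceil e^{nr}\rceil$ messages satisfies
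> $$\mathbb E\|\mathbf x\|^2\le na+1,\qquad \mathbb E\|\mathbf v\|^2\le nb+1,\qquad P_e\le e^{-n(F_r(a)+G_r(b)-\gamma)}.$$
> These bounds hold conditionally on each message. For $b=0$, the code uses a single feedback symbol.

*Proof.* An undetected error requires both terminals to accept a wrong codeword. For each wrong message this has exponent $G_r(a)+G_r(b)$, and a union bound costs $r$. See Appendix B. ∎

### B. Joint Budget

> **Theorem 2 (Exact reliability function).** In the wideband regime with joint budget $ns$ and $0<r<s/2$,
> $$\lim_{n\to\infty}-\frac1n\ln P_e^\star=s-\sqrt{2rs}.$$
> Deterministic codes with a single feedback symbol attain this limit.

*Proof.* The hypothesis of Theorem 1 holds for large $n$, which gives the upper bound. For the lower bound, apply Proposition 1 with $b=0$, and let $a\uparrow s$ and $\gamma\downarrow0$. ∎

Equivalently, the least total energy that sends $nr$ nats with error probability $e^{-nE}$, for $r,E>0$, is
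$$n\Big(r+E+\sqrt{r^2+2rE}\Big)+o(n).\tag{4}$$

Elias [3] treated feedback as a special case of a network of Gaussian channels, and Theorem 2 extends to that setting. A *reciprocal network* is a fixed finite connected graph in which each edge $e$ carries two opposite AWGN links with the same noise variance $\sigma_e^2>0$. All noises are independent, and each link is used $T$ times. Each node may transmit arbitrary functions of its past observations.

> **Corollary 1 (Networks).** In a reciprocal network, let $d$ be the minimum of $\sum_e\sigma_e^2$ over paths from the source to the destination. Suppose that the expected total energy of all nodes is at most $n\mathcal E$, and that $0<r<\mathcal E/(2d)$. Then the wideband reliability function is exactly $F_r(\mathcal E/d)$.

The result also applies to the Gaussian source symbol of [3]–[5].

> **Corollary 2 (Gaussian symbol).** Replace the message by $\theta\sim\mathcal N(0,1)$ and the decision by an estimate $\hat\theta$. In the wideband regime with joint budget $ns$ and $0<r<s/2$, the infimum of $\Pr[|\theta-\hat\theta|>e^{-nr}]$ is $e^{-nF_r(s)+o(n)}$.

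Both corollaries are proved in Appendix C.

### C. Separate Budgets

As in the linear theory, the division of energy between the links matters little, provided the forward link supports the rate.

> **Theorem 3 (Every division of the energy).** In the wideband regime with separate budgets $na$ and $nb$, suppose $0<r<a/2$ and $b>0$. Put $s=a+b$.
>
> 1. No sequence of codes has exponent greater than $F_r(s)$.
> 2. Deterministic codes attain the exponent
> $$F_r(a)+G_r(b)\ \ge\ 2(\sqrt2-1)\,F_r(s).$$
> 3. Codes that share one biased coin toss attain the exponent
> $$G_r(s-2r)\ \ge\ F_r(s)-r .$$

*Proof.* Parts 1 and 2 rest on Theorem 1 and Proposition 1. In part 3, the coin selects between spending all the energy on the forward link and spending only about $2nr$ there. See Appendix D. ∎

In particular, when shared randomness is allowed, the reliability function is $s-\sqrt{2rs}+O(r)$ for every division of the energy.

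### D. Exact Exponent at the Shannon Limit for Fixed Waveforms

A sequence of deterministic codes has *fixed waveforms* if there are vectors $\mathbf x_m,\mathbf v_m$ such that
$$\min_m\Pr[\mathbf x=\mathbf x_m,\ \mathbf v=\mathbf v_m,\ \hat m=m\mid m]\to1 .$$
Such codes may use any number of rounds and may behave arbitrarily on the remaining runs. The class includes the codes of Proposition 1. It excludes schemes that routinely feed back functions of the noise.

> **Theorem 4 (Shannon limit).** Let $r>0$ and $b\ge(3+\sqrt5)r$. In the wideband regime, consider fixed-waveform codes with $M=\lceil e^{nr}\rceil$, expected forward energy at most $2nr+o(n)$, and expected feedback energy at most $nb+o(n)$. Their best exponent is exactly
> $$G_r(b)=b-\sqrt{2rb}+r .$$

*Proof.* We use posterior sampling on the feedback link alone. On the forward link, the true codeword is hidden inside noise that remains exactly white. See Appendix E. ∎

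This value is strictly smaller than $F_r(b+2r)$. So the gap in Theorem 3 cannot be closed just by choosing better codebooks or acceptance tests.

## V. Numerical Results

The table evaluates the closed-form exponents, each divided by $s$. The first row is exact for a joint budget and is an upper bound for separate budgets. The other two rows require $a>2r$.

| $2r/s$ | 0.01 | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|---|
| $F_r(s)$ | 0.900 | 0.684 | 0.500 | 0.293 | 0.134 | 0.051 |
| Any division, shared coin | 0.896 | 0.650 | 0.442 | 0.250 | 0.125 | 0.050 |
| $a=b$, deterministic | 0.864 | 0.603 | 0.418 | – | – | – |

By (4), an error exponent equal to the rate needs total energy $(2+\sqrt3)nr$ to first order. This is $2.71$ dB above the Shannon limit, and no interactive code needs less.

## VI. Conclusion

The sum of the forward and feedback SNRs limits nonlinear codes as well as linear ones. In the wideband regime with a joint expected energy budget, the resulting bound is the exact reliability function, both for two terminals and for reciprocal networks. For separate wideband budgets it is tight within a factor $1.21$. We have not determined the exact function for separate budgets over all codes, nor at a fixed positive SNR per channel use.

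## Appendix A: Proof of Theorem 1

Fix any $\varepsilon>P_e$. It suffices to prove the stated bound for $\ln(1/\varepsilon)$.

*a) Removing the randomization.* Let $S_\omega$ and $P_{e,\omega}$ be the expected energy and the error probability given $\omega$. Since $\mathbb E[S_\omega+P_{e,\omega}/\varepsilon]\le S+1$, some value of $\omega$ gives a deterministic code with
$$\mathbb E\|\mathbf s\|^2\le L-1,\qquad \varepsilon':=\Pr[\hat m\ne m]\le L\varepsilon .$$
We work with this code from now on.

If $\varepsilon'\ge1/(4L)$, then $\ln(1/\varepsilon)\le2\ln(2L)$. The theorem follows in this case, because $S\ge\sqrt{2S\ln M}$. So assume $\varepsilon'<1/(4L)$.

*b) Ordinary runs.* Put $\ell=\sqrt{2\ln(4L)}$ and
$$\mathcal G=\big\{\|\mathbf s\|^2\le L,\ \ \langle\mathbf s,\boldsymbol\xi\rangle\le\ell\sqrt L,\ \ \hat m=m\big\}.$$
Markov's inequality gives $\Pr[\|\mathbf s\|^2\le L]\ge1/L$.

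Each $s_i$ depends only on $(m,\xi^{i-1})$. Hence $\mathbb E\exp(\lambda\langle\mathbf s,\boldsymbol\xi\rangle-\lambda^2\|\mathbf s\|^2/2)=1$ for every $\lambda$. Taking $\lambda=\ell/\sqrt L$ gives
$$\Pr\big[\|\mathbf s\|^2\le L,\ \langle\mathbf s,\boldsymbol\xi\rangle>\ell\sqrt L\big]\le e^{-\ell^2/2}=\frac1{4L}.$$
Therefore $\Pr[\mathcal G]\ge1/(2L)$.

*c) The transcript does not determine the message.* Choose
$$\eta=\frac{\sqrt{2\ln M}-\sqrt2\,\ell}{\sqrt L}.$$
The assumptions on $M$ give $0\le\eta<1$. Also,
$$\ln M=\tfrac12\big(\eta\sqrt L+\sqrt2\,\ell\big)^2\ \ge\ \tfrac12\eta^2L+\eta\ell\sqrt L+\ell^2 .\tag{5}$$

View $\mathcal G$ as a set of pairs $(m,\mathbf w)$, and define
$$h(m,\mathbf w)=\frac{p(m,\mathbf w)\mathbf 1_{\mathcal G}(m,\mathbf w)}{\Pr[\mathcal G]},\qquad h(\mathbf w)=\sum_mh(m,\mathbf w).$$
By (2),
$$p(m,\mathbf w)=M^{-1}\phi(\mathbf w)\exp\big(\eta\langle\mathbf s,\boldsymbol\xi\rangle+\tfrac12\eta^2\|\mathbf s\|^2\big).$$
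The definition of $\mathcal G$ and (5) now give
$$h(m,\mathbf w)\le2Le^{-\ell^2}\phi(\mathbf w)=\frac{\phi(\mathbf w)}{8L}.$$

Let $Q$ be the law of $(m,m',\mathbf w)$ with density $h(m,\mathbf w)h(m',\mathbf w)/h(\mathbf w)$ on $\{h(\mathbf w)>0\}$. Then
$$c:=Q[m=m']\le\int\max_mh(m,\mathbf w)\,d\mathbf w\le\frac1{8L}.\tag{6}$$

*d) Distance between the runs.* Under $Q$, the inputs $\mathbf s$ and $\mathbf s'$ are conditionally i.i.d. given $\mathbf w$, and $\|\mathbf s\|^2\le L$. Thus
$$\tfrac12\mathbb E_Q\|\mathbf s-\mathbf s'\|^2=\mathbb E_Q\|\mathbf s\|^2-\mathbb E_Q\big\|\mathbb E_Q[\mathbf s\mid\mathbf w]\big\|^2\le L .$$
By (6),
$$\tfrac12\mathbb E_Q\big[\|\mathbf s-\mathbf s'\|^2\ \big|\ m\ne m'\big]\le\frac L{1-c}\le L+1 .\tag{7}$$

*e) Counting errors.* Write
$$\varepsilon'=\frac1M\sum_{m\ne m'}\int P(\mathbf o\mid m)\,\mathbf 1\{\hat m(\mathbf y)=m'\}\,d\mathbf o .$$
In the $(m,m')$ term, substitute $\mathbf o=\Gamma_{m,m'}(\mathbf w)$. If $(m',\mathbf w)\in\mathcal G$, the receiver decodes this splice as $m'$. Hence
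$$\varepsilon'\ge\frac1M\sum_{m\ne m'}\int P\big(\Gamma_{m,m'}(\mathbf w)\mid m\big)\,\mathbf 1_{\mathcal G}(m,\mathbf w)\,\mathbf 1_{\mathcal G}(m',\mathbf w)\,d\mathbf w .$$

Pair the $(m,m')$ and $(m',m)$ terms. The AM–GM inequality and Lemma 1 give
$$\varepsilon'\ge\Pr[\mathcal G]\sum_{m\ne m'}\int\sqrt{h(m,\mathbf w)h(m',\mathbf w)}\ e^{-(1-\eta)\|\mathbf s-\mathbf s'\|^2/2}\,d\mathbf w .$$
The square root is at most $h(\mathbf w)$, so it is at least $h(m,\mathbf w)h(m',\mathbf w)/h(\mathbf w)$. By Jensen's inequality and (7),
$$\varepsilon'\ge\frac{1-c}{2L}\,\mathbb E_Q\Big[e^{-(1-\eta)\|\mathbf s-\mathbf s'\|^2/2}\ \Big|\ m\ne m'\Big]\ge\frac{e^{-(1-\eta)(L+1)}}{4L}.$$

Since $\varepsilon\ge\varepsilon'/L$, we obtain
$$\ln(1/\varepsilon)\le S+3-\eta L+2\ln(2L).$$
Finally, $\eta L\ge\sqrt{2S\ln M}-2\sqrt{L\ln(4L)}$. ∎

## Appendix B: Proof of Proposition 1

*a) Codewords.* Fix $0<\delta\le1/2$ and let $N=\lfloor4\delta^{-2}\ln M\rfloor+1$. There are unit vectors $\mathbf c_1,\dots,\mathbf c_M\in\mathbb R^N$ with $|\langle\mathbf c_m,\mathbf c_j\rangle|\le\delta$ for all $j\ne m$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail this condition with probability at most $M^2e^{-N\delta^2/2}<1$.

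*b) Acceptance test.* For an energy $u>0$, put $\delta_u=\delta(1+\sqrt u)$. Let $\mathcal D_m(u)$ be the set of $\mathbf y\in\mathbb R^N$ with
$$\langle\mathbf c_m,\mathbf y\rangle\ge\sqrt n(\sqrt u-\delta),\qquad \langle\mathbf c_j,\mathbf y\rangle\le\sqrt n(\sqrt{2r}+\delta_u)\quad\text{for all }j\ne m .$$
If $u>2r$ and $\delta$ is small, these sets are disjoint.

Let $\boldsymbol\xi$ be standard Gaussian. Since $M-1\le e^{nr}$, a union bound gives
$$\Pr\big[\sqrt{nu}\,\mathbf c_m+\boldsymbol\xi\notin\mathcal D_m(u)\big]\le e^{-n\delta^2/2}+e^{nr-n(\sqrt{2r}+\delta)^2/2}\le2e^{-n\delta^2/2}.\tag{8}$$

Now let $j\ne m$, and set $\alpha_1=(\sqrt u-\delta_u)_+$ and $\alpha_2=(\sqrt u-\sqrt{2r}-\delta_u)_+$. If $\sqrt{nu}\,\mathbf c_j+\boldsymbol\xi\in\mathcal D_m(u)$, then
$$\langle\alpha_1\mathbf c_m-\alpha_2\mathbf c_j,\boldsymbol\xi\rangle\ge\sqrt n(\alpha_1^2+\alpha_2^2).$$
The vector $\alpha_1\mathbf c_m-\alpha_2\mathbf c_j$ has squared norm at most $(1+\delta)(\alpha_1^2+\alpha_2^2)$. Hence
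$$\Pr\big[\sqrt{nu}\,\mathbf c_j+\boldsymbol\xi\in\mathcal D_m(u)\big]\le\exp\Big(-n\,\frac{\alpha_1^2+\alpha_2^2}{2(1+\delta)}\Big).\tag{9}$$
The exponent in (9) tends to $G_r(u)$ as $\delta\to0$.

*c) Protocol.* Let $\lambda^2=2(r+a+b)$. A *flag* is one symbol, equal to $2\lambda\sqrt n$ if raised and $0$ otherwise. It is read with threshold $\lambda\sqrt n$.

1. The transmitter sends $\sqrt{na}\,\mathbf c_m$.
2. If the output lies in some $\mathcal D_j(a)$, the receiver takes $j$ as its tentative decision, leaves its flag down, and sends the echo $\sqrt{nb}\,\mathbf c_j$. Otherwise it raises its flag and sends nothing else.
3. The transmitter stays silent if it reads the flag as down and the received echo lies in $\mathcal D_m(b)$. Otherwise it raises its own flag and sends $2\lambda\sqrt n\,\mathbf c_m$.
4. If the receiver reads a raised flag, it decodes the retransmission by minimum distance. Otherwise it outputs its tentative decision, or an arbitrary message if it has none.

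When $b=0$, the echo and its test are omitted. The protocol takes at most $3N+2=O(n)$ channel uses.

*d) Energy.* Each flag is misread with probability at most $e^{-n\lambda^2/2}$. Together with (8), this shows that a flag is raised with exponentially small probability. Flags and retransmissions cost $O(n)$ when used, so they add $o(1)$ to the expected energies. The same estimates show that the codes have fixed waveforms.

*e) Error probability.* Retransmitted codewords have squared distance at least $4\lambda^2n$. A retransmission is therefore decoded wrongly with probability at most $e^{nr-n\lambda^2/2}=e^{-n(a+b)}$.

Apart from this event and misread flags, an error requires a tentative decision $j\ne m$ whose echo is accepted. The two phases have independent noises. Applying (9) to both and summing over $j$ gives an exponent that tends to
$$G_r(a)+G_r(b)-r=F_r(a)+G_r(b)\le a+b$$
as $\delta\to0$. Choosing $\delta$ small enough proves the proposition. ∎

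## Appendix C: Proofs of Corollaries 1 and 2

*a) Networks, converse.* Give edge $e$ length $\sigma_e^2$, and let $\mathcal E_e$ be the expected energy sent over it in both directions. For $t\in(0,d)$, consider the cut formed by the nodes within distance $t$ of the source.

An edge $e$ crosses this cut for a set of $t$ of measure at most $\sigma_e^2$. Thus
$$\int_0^d\ \sum_{e\text{ crossing at }t}\frac{\mathcal E_e}{\sigma_e^2}\,dt\le n\mathcal E .$$
So some cut carries normalized energy at most $n\mathcal E/d$.

Merge each side of this cut into one terminal, and put the noises of all other links into $\omega$. List the crossing transmissions chronologically, inserting unused slots so that the directions alternate. The result is a code of Section II with joint budget $n\mathcal E/d$, and Theorem 1 applies.

*b) Networks, achievability.* Relay the decision along a shortest path. On each hop use Proposition 1 with $b=0$ and $a$ slightly below $\mathcal E/d$. Hop $e$ costs at most $\sigma_e^2(na+2)$, so the budget is met for large $n$. The bounds of the proposition hold for every message, and the number of hops is fixed. A union bound completes the proof.

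*c) Gaussian symbol, converse.* We adapt the reduction from estimation to channel coding in [17]. A standard Gaussian variable can be written as $\theta=AU$, where $A$ has the chi distribution with three degrees of freedom, and $U$ is independent and uniform on $[-1,1]$.

Condition on $A\ge1/n$. This multiplies the expected energy and the outage probability by at most $1+o(1)$. Let $M=\lfloor e^{nr}/(2n)\rfloor$, and write
$$U=-1+\frac{2(m-1+V)}M,$$
with $m$ uniform on $\{1,\dots,M\}$ and $V$ independent and uniform on $[0,1]$.

Treat $(A,V)$ as shared randomness. The $M$ possible values of $\theta$ are then at least $4e^{-nr}$ apart. Rounding $\hat\theta$ to the nearest one recovers $m$ unless an outage occurs. Theorem 1 gives the bound.

*d) Gaussian symbol, achievability.* Quantize $[-n,n]$ into $\lceil ne^{nr}\rceil$ equal cells, assigning outside values to the end cells. Send the cell index using Proposition 1 at a rate slightly above $r$, and output the midpoint of the decoded cell. The event $|\theta|>n$ has probability at most $2e^{-n^2/2}$, so it does not affect the exponent. ∎

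## Appendix D: Proof of Theorem 3

Part 1 follows from Theorem 1.

*a) Part 2.* The exponent $F_r(a)+G_r(b)$ is achievable by Proposition 1 and continuity.

For the inequality, use homogeneity to set $2r=1$. Write $x=\sqrt a\ge1$, $y=\sqrt b$ and $\rho^2=x^2+y^2$. Let $\Lambda=F_r(a)+G_r(b)$, and note that $F_r(s)=\rho(\rho-1)$.

Suppose first that $y\ge1$, and put $\kappa=1/\sqrt2$. Then
$$\Lambda=\rho^2-x-y+\tfrac12\ge(\rho-\kappa)^2=4\kappa(1-\kappa)\,\rho(\rho-1)+\big((1-2\kappa)\rho+\kappa\big)^2 .$$
Since $4\kappa(1-\kappa)=2(\sqrt2-1)$, the claim holds.

If $y\le1$, then $\Lambda=\rho^2/2+x^2/2-x$. For fixed $\rho$, this is increasing in $x\ge1$. We may therefore decrease $x$ until $y=1$ or $x=1$. The first case was treated above. In the second, $\rho\le\sqrt2$ and
$$\frac{\Lambda}{F_r(s)}=\frac{\rho+1}{2\rho}\ge\frac{2+\sqrt2}4>2(\sqrt2-1).$$

*b) Part 3.* Let $\pi=b/(s-2r)$, which lies in $(0,1)$. Choose small $\delta_1,\delta_2>0$ with $\pi\delta_2<(1-\pi)\delta_1$. Use Proposition 1 with the energy pair

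- $(s-\delta_1,\ 0)$ with probability $1-\pi$;
- $(2r+\delta_2,\ s-2r-\delta_2)$ with probability $\pi$.

The average energy parameters are strictly below $a$ and $b$, so the budgets are met for large $n$.

As $\delta_1,\delta_2\to0$, the two exponents tend to $F_r(s)$ and $G_r(s-2r)$. Theorem 1, applied to the second code, shows that $G_r(s-2r)\le F_r(s)$. Hence $G_r(s-2r)$ is achievable.

If $s\ge4r$, then
$$G_r(s-2r)=s-r-\sqrt{2r(s-2r)}\ge F_r(s)-r .$$
If $s<4r$, then $\sqrt{2rs}\ge s/2$, so $G_r(s-2r)=s/2-r\ge F_r(s)-r$. ∎

## Appendix E: Proof of Theorem 4

Achievability follows from Proposition 1 by letting $a\downarrow2r$ and $\gamma\downarrow0$ slowly with $n$.

For the converse we use two classical facts. Let $\mathbf X$ take finitely many values, let $\mathbf B$ be an independent standard Brownian motion, and put
$$\mathbf W_t=t\mathbf X+\mathbf B_t,\qquad \bar{\mathbf X}_t=\mathbb E[\mathbf X\mid\mathbf W_{[0,t]}].$$
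The innovations theorem [18] states that $\mathbf W_t-\int_0^t\bar{\mathbf X}_\tau\,d\tau$ is a standard Brownian motion. Duncan's theorem [19] states that
$$I(\mathbf X;\mathbf W_{[0,1]})=\tfrac12\int_0^1\mathbb E\|\mathbf X-\bar{\mathbf X}_t\|^2\,dt .$$

*a) Acceptance sets.* Define
$$\mathcal A_m=\{\tilde{\mathbf y}:\mathbf f(m,\tilde{\mathbf y})=\mathbf x_m\},\qquad \mathcal B_m=\{\mathbf y:\mathbf g(\mathbf y)=\mathbf v_m,\ \hat m(\mathbf y)=m\}.$$
By (3), the output density given $m$ equals $\phi(\mathbf y-\mathbf x_m)\phi(\tilde{\mathbf y}-\mathbf v_{m'})$ on $\mathcal B_{m'}\times\mathcal A_m$.

Take $m'=m$ and let $\boldsymbol\xi$ be standard Gaussian. The fixed-waveform property gives, uniformly in $m$,
$$\Pr[\mathbf x_m+\boldsymbol\xi\in\mathcal B_m]\to1,\qquad \Pr[\mathbf v_m+\boldsymbol\xi\in\mathcal A_m]\to1.\tag{10}$$
It also shows that the averages of $\|\mathbf x_m\|^2$ and $\|\mathbf v_m\|^2$ are at most $2nr+o(n)$ and $nb+o(n)$.

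*b) A subcode.* Fix $\kappa\in(0,1)$ and keep the $M'=\lfloor\kappa M\rfloor$ messages with the smallest $\|\mathbf v_m\|$. For large $n$, they satisfy $\|\mathbf v_m\|^2\le nb'$, where $b'=b/(1-\kappa)+\kappa$.

The sets $\mathcal B_m$ are disjoint. By (10), the discarded vectors $\mathbf x_m$ therefore form a one-way code with vanishing error probability. Mutual information is at most half the energy, so Fano's inequality makes their average energy at least $2nr-o(n)$. The retained vectors $\mathbf x_m$ thus have average energy at most $2nr+o(n)$.

From now on, $m$ is uniform on the retained messages.

*c) The coupling.* Fix $0<\beta<\sqrt{2r/b'}$. The assumption on $b$ gives $\beta\le(\sqrt5-1)/2$, so
$$\beta^2\le1-\beta.\tag{11}$$

Let $\mathbf z$ be an independent standard Gaussian vector, and put $\mathbf w=\beta\mathbf v_m+\mathbf z$. Draw $m'$ from the posterior of $m$ given $\mathbf w$, conditionally independently of $m$. For small $\gamma>0$, the argument leading to (6) gives
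$$\Pr[m=m']\le\Pr[\langle\mathbf v_m,\mathbf z\rangle>n\gamma]+\frac{e^{n(\beta\gamma+\beta^2b'/2)}}{M'}\to0 .$$

With an independent Brownian motion, let $\mathbf W_t=t\mathbf x_m+\mathbf B_t$, and set
$$\boldsymbol\nu=\mathbf W_1-\int_0^1\mathbb E[\mathbf x_m\mid m',\mathbf W_{[0,t]}]\,dt,\qquad J=I(m;\mathbf W_{[0,1]}\mid m').$$
Apply the two classical facts conditionally on $m'$. They show that $\boldsymbol\nu$ is standard Gaussian and independent of $m'$, and that $\mathbb E\langle\mathbf x_m,\boldsymbol\nu\rangle=2J$.

Let $Q$ be the law of $(m,m',\tilde{\mathbf y},\mathbf y)$ with $\tilde{\mathbf y}=\mathbf v_m+\mathbf z$ and $\mathbf y=\mathbf x_{m'}+\boldsymbol\nu$. Let $\mu$ be the law with density $(M')^{-2}\phi(\mathbf y-\mathbf x_m)\phi(\tilde{\mathbf y}-\mathbf v_{m'})$. Consider the event
$$\{m\ne m',\ \tilde{\mathbf y}\in\mathcal A_m,\ \mathbf y\in\mathcal B_{m'}\}.$$
Its $Q$-probability tends to one by (10). Its $\mu$-probability is at most $MP_e/(M')^2$. Data processing gives
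$$nr+\ln(1/P_e)\le(1+o(1))\,D(Q\|\mu)+O(1).\tag{12}$$

*d) The divergence.* Put
$$i=I(m;m'),\qquad V=\mathbb E\|\mathbf v_m\|^2,\qquad q=\mathbb E\langle\mathbf v_m,\mathbf v_{m'}\rangle .$$
The messages are conditionally i.i.d. given $\mathbf w$. Hence $q\ge0$, $\mathbb E\langle\mathbf x_m,\mathbf x_{m'}\rangle\ge0$, and $\mathbb E\langle\mathbf v_{m'},\mathbf w\rangle=\beta V$.

Under $Q$, the two outputs are independent given $(m,m')$. So $D(Q\|\mu)=i+D_{\rm fb}+D_{\rm fw}$, where the last two terms are the conditional divergences of $\tilde{\mathbf y}$ and $\mathbf y$. For the feedback link,
$$D_{\rm fb}=I(m';\mathbf z\mid m)+\mathbb E\ln\frac{\phi(\mathbf z)}{\phi(\mathbf z+\mathbf v_m-\mathbf v_{m'})}=I(m';\mathbf z\mid m)+(1-\beta)(V-q).$$
Also, $i+I(m';\mathbf z\mid m)=I(m';m,\mathbf z)\le\ln M'$.

For the forward link,
$$D_{\rm fw}=I(m;\boldsymbol\nu\mid m')+\tfrac12\mathbb E\|\mathbf x_m-\mathbf x_{m'}\|^2-2J\le\mathbb E\|\mathbf x_m\|^2-J .$$
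By (10) and Fano's inequality,
$$J\ge H(m\mid m')-H(m\mid\mathbf W_1)=nr-i-o(n).$$
Adding these estimates gives
$$D(Q\|\mu)\le2nr+(1-\beta)V+\big[i-(1-\beta)q\big]+o(n).\tag{13}$$

*e) The bracket is nonpositive.* Let $D_0=D(P_{\mathbf w}\|\phi)$, so that $I(m;\mathbf w)=\beta^2V/2-D_0$. The variational formula for relative entropy gives
$$I(m,m';\mathbf w)+D_0\ge\mathbb E\Big[\beta\langle\mathbf v_m+\mathbf v_{m'},\mathbf w\rangle-\tfrac12\beta^2\|\mathbf v_m+\mathbf v_{m'}\|^2\Big]=\beta^2(V-q).$$
By conditional independence and (11),
$$i=2I(m;\mathbf w)-I(m,m';\mathbf w)\le\beta^2q-D_0\le(1-\beta)q .$$

Equations (12) and (13) now bound the exponent by $r+(1-\beta)b'$. Letting $\beta\uparrow\sqrt{2r/b'}$ and then $\kappa\downarrow0$ gives $b-\sqrt{2rb}+r$. ∎
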